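# TWO WIND FARMS MAKE CHANCE-CONSTRAINED DC OPTIMAL POWER FLOW UNIVERSAL FOR BOUNDED CONVEX QUADRATIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chance-constrained DC optimal power flow, with independent Gaussian wind, individual chance constraints and one participation factor per generator, is a second-order-cone program of a special form. We determine the affine images of its feasible sets when the network topology is unrestricted. With one wind farm they are exactly the polytopes. With two or more they are exactly the affine images of compact sets defined by linear inequalities and hyperbolic constraints $xy\ge1$, $x,y>0$. We prove that this class contains every bounded set defined by finitely many convex quadratic inequalities. The main step is an exact representation of the disk by twenty hyperbolic constraints. The reduction preserves strict feasibility, and it takes polynomial time for rational data with a given bounding box. The class lies strictly between its convex quadratic and second-order-cone counterparts. As applications, we construct strictly feasible instances with two farms and $N$ buses whose Karush-Kuhn-Tucker systems have, at some solution, no local error bound of order better than $2^{-\Omega(N)}$, and we show that comparing an optimal set point with a threshold is PosSLP-hard.

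**Key words:** *optimal power flow, chance constraint, second-order-cone complementarity problem, error bound, extended formulation*

**Mathematics Subject Classification:** *90C15, 90C25, 90C33, 14P10*

## 1 Introduction

The subject of this paper is the chance-constrained optimal power flow (OPF) problem of Bienstock, Chertkov and Harnett [3]. A connected network with positive line susceptances $\beta_e$ has loads $d_i\ge0$, generators at a set $\mathcal G$ of buses, and wind farms at a set $\mathcal W$ of buses. Farm $k$ produces $\mu_k+\xi_k$, where the $\xi_k$ are independent centered Gaussian variables with variances $\sigma_k^2>0$. Put $S:=\sum_k\xi_k$ and $\sigma^2:=\sum_k\sigma_k^2$. Generator $g$ produces $p_g-\alpha_gS$.

The net injections $q$ determine the phase angles, up to a constant, through $B\theta=q$, where $B$ is the weighted Laplacian. The flow on a line $e=(i,j)$ is $f_e:=\beta_e(\theta_i-\theta_j)$. One minimizes the expectation of a convex separable quadratic cost over the pairs $(p,\alpha)$ satisfying

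$$\sum_gp_g+\sum_k\mu_k=\sum_id_i,\qquad \sum_g\alpha_g=1,\qquad\alpha\ge0,\tag{1.1}$$

$$p_g^{\min}+\eta_g\sigma\alpha_g\le p_g\le p_g^{\max}-\eta_g\sigma\alpha_g\quad\text{for each generator }g,\tag{1.2}$$

$$\pm\mathbb E[f_e]+\eta_e\,\mathrm{sd}(f_e)\le f_e^{\max}\quad\text{for each line }e.\tag{1.3}$$

Here sd denotes the standard deviation, all limits are finite and nonnegative, and $\eta_g,\eta_e>0$ are the normal quantiles corresponding to the permitted violation probabilities.

Each inequality (1.3) is a second-order-cone (SOC) constraint of dimension $|\mathcal W|+1$. Sun, Yu, Lin and Dong [15] treat the Karush-Kuhn-Tucker (KKT) conditions of this problem as a stochastic SOC complementarity problem. Their Theorem 5.4, which rests on [12], gives a Lipschitz error bound for affine problems whose cones have dimension at most two. In their application, this is the case of one wind farm, whereas their numerical experiment has two. One may hope that the network structure keeps the two-farm problem close to the polyhedral case. We show that it does not.

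- Every bounded solution set of a convex quadratic system is, up to translation and scaling, the set of feasible set points of some generators in a network with two farms (Theorem 4.4).
- Additional farms produce no new affine images of feasible sets. Two farms produce strictly more than bounded convex quadratic systems and strictly less than bounded SOC systems (Theorem 5.3).
- With two farms and strict feasibility, the best order of a local error bound can be exponentially small in the number of buses (Theorem 6.1), and locating an optimal set point exactly is PosSLP-hard (Theorem 6.2).

The networks we construct are densely meshed. We make no claim about radial or planar networks.

The closest results known to us concern polyhedral problems. Two-commodity flow is as hard as linear programming [11, 7], and every rational polytope is a three-way transportation polytope [6]. The NP-hardness of AC power flow [4] comes from nonconvexity. For the convex problem (1.1)–(1.3), the reduction to SOC programming is in [3], and we know of no earlier result in the reverse direction.

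The difficulty is that a line supplies only a constraint $xy\ge c^2$ in which $c$ is a *constant*. The usual SOC representations [1] need $c$ to be a variable. With that freedom, every closed convex semialgebraic set in the plane is representable [14], although the cone of $3\times3$ positive semidefinite matrices is not [9]. Without it, even the disk is not obviously representable. We obtain the disk by a cancellation of complex poles, and we show that a region bounded by a cubic arc cannot be obtained. Both arguments use the correspondence between lifts and factorizations of slack functions, due to Yannakakis [18] and to Gouveia, Parrilo and Thomas [10].

Section 2 puts the line constraints in hyperbolic form. Section 3 realizes bounded hyperbolic systems by networks, and Section 4 treats convex quadratic constraints. Section 5 proves the separations, and Section 6 gives the applications.

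Throughout, $\mathcal K^\nu:=\{(x_1,x_2)\in\Re\times\Re^{\nu-1}\mid\|x_2\|\le x_1\}$. We write co and int for the convex hull and the interior, and $\mathbf 1$ for the vector of ones.

## 2 Preliminaries

### 2.1 Systems and their shadows

For $c\ge0$, let
$$H_c:=\{(x,y)\mid x\ge0,\ y\ge0,\ xy\ge c^2\},\qquad H:=H_1.$$

**Definition 2.1.** A *hyperbolic system* in $z\in\Re^n$ is a finite list of constraints of the forms $\ell(z)\ge0$ and $(a(z),b(z))\in H$, where $\ell,a,b$ are affine. It is *strictly feasible* if some $z$ satisfies all of them with $\ell(z)>0$ and $(a(z),b(z))\in\operatorname{int}H$.

A convex quadratic system, or an instance of (1.1)–(1.3), is strictly feasible if it has a solution at which all its inequalities are strict.

**Definition 2.2.** A *shadow* of a set is its image under an affine map. We denote by LIN, QUAD, HYP and SOC the classes of shadows of nonempty compact solution sets of finite linear, convex quadratic, hyperbolic and affine SOC systems, respectively. We denote by $\mathrm{OPF}_w$ the class of shadows of nonempty feasible sets (1.1)–(1.3) with $|\mathcal W|=w$.

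Since $(x,y)\in H$ if and only if $(x+y,x-y,2)\in\mathcal K^3$, we have $\mathrm{HYP}\subseteq\mathrm{SOC}$.

### 2.2 Hyperbolic form of the line constraints

A line flow depends on the wind only through $S$ and one further linear combination of the $\xi_k$. This observation is also used in [19]. Projecting that combination onto $S$ gives
$$f_e=\bar f_e+t_eS+R_e,$$
where $\bar f_e$ is affine in $p$ and $t_e$ is affine in $\alpha$. The centered variable $R_e$ is independent of $S$ and does not involve $(p,\alpha)$. Put
$$f_e^\pm:=\bar f_e\pm\eta_e\sigma t_e,\qquad c_e:=\eta_e\,\mathrm{sd}(R_e).$$

**Lemma 2.3.** *The two inequalities* (1.3) *for a line $e$ are equivalent to*
$$(f_e^{\max}-f_e^+,\ f_e^{\max}-f_e^-)\in H_{c_e},\qquad(f_e^{\max}+f_e^+,\ f_e^{\max}+f_e^-)\in H_{c_e},\tag{2.1}$$
*and strict inequalities correspond to interior points. Consequently, $\mathrm{OPF}_w\subseteq\mathrm{HYP}$ for every $w$, and $\mathrm{OPF}_1\subseteq\mathrm{LIN}$.*

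*Proof.* We have $\eta_e\,\mathrm{sd}(f_e)=((\eta_e\sigma t_e)^2+c_e^2)^{1/2}$. The inequality $u\ge(v^2+c^2)^{1/2}$ holds if and only if $(u-v,u+v)\in H_c$, and it is strict exactly at interior points. This proves (2.1).

If $c_e>0$, then $H_{c_e}=c_eH$. If $c_e=0$, which is always the case with one farm, then (2.1) is linear. The feasible set is compact by (1.1) and (1.2). □

We call an instance *standard* if it has two farms, all quantiles equal a common $\eta$, and
$$\sigma_1^2=\sigma_2^2=\frac1{2\eta^2},\qquad\mu_1=\mu_2=1,\qquad p_g^{\min}=0,\qquad p_g^{\max}=4.$$
Its constraints do not depend on $\eta$, so our constructions apply at every risk level in $(0,\frac12)$. We call it *rational* if its susceptances, loads and line limits are rational.

In a standard instance, $D:=\xi_1-\xi_2$ is independent of $S$, and $\eta\,\mathrm{sd}(S)=\eta\,\mathrm{sd}(D)=1$. Let $P^\pm:=p\mp\alpha$ be the generator outputs when $S=\pm1$. Then (1.2) and $\alpha\ge0$ together read
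$$0\le P_g^+\le P_g^-\le4,\qquad g\in\mathcal G.\tag{2.2}$$

## 3 Realization of Hyperbolic Systems by Networks

We first show that prescribed linear functions of the injections can be made into line flows. The proof is a Kron reduction (see [8]) carried out in reverse.

**Lemma 3.1.** *Let $T$ be a set of $N$ buses, and let $a^1,\dots,a^r\in\Re^T$ be nonzero vectors, each with entries summing to zero. There is a connected network on $T$ and $2r$ further buses, with lines $e_1,\dots,e_r$, such that every balanced injection $q$ supported on $T$ produces the flows*
$$f_{e_k}=\frac{2\,(a^k)^Tq}{3rN\|a^k\|_1},\qquad k=1,\dots,r.$$
*For rational $a^k$, the susceptances are rational and computable in polynomial time.*

*Proof.* Fix $k$ and write $2a^k/\|a^k\|_1=u-v$, where $u,v$ are probability vectors with disjoint supports. Add two buses $i,j$ and a line $e_k=(i,j)$ of susceptance $1/r$. Join $i$ to each $t$ in the support of $u$ with susceptance $u_t/r$. Join $j$ to each $t$ in the support of $v$ with susceptance $v_t/r$.

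Let $\theta\in\Re^T$ be the angles on $T$. Conservation of flow at $i$ and $j$ gives
$$\theta_i=\tfrac13(2u+v)^T\theta,\qquad\theta_j=\tfrac13(u+2v)^T\theta,\qquad f_{e_k}=\frac{(u-v)^T\theta}{3r}.$$
Hence the flow from $t\in T$ into $\{i,j\}$ is $\frac1r\sum_{t'\in T}W^k_{tt'}(\theta_t-\theta_{t'})$, where
$$W^k:=\tfrac13(2uu^T+2vv^T+uv^T+vu^T).$$
This matrix is symmetric with entries in $[0,\frac23]$.

Finally, join any two distinct buses $t,t'\in T$ by a line of susceptance $1-\frac1r\sum_kW^k_{tt'}\ge\frac13$. Conservation of flow at $t$ becomes $\sum_{t'}(\theta_t-\theta_{t'})=q_t$. Thus $\theta=q/N$ up to an additive constant, and the formula follows. □

**Theorem 3.2.** *Let a hyperbolic system with $n$ variables and $r$ constraints have solution set $Z\subseteq[-R,R]^n$. There are a number $\kappa>0$ and a standard instance with $O(n+r)$ buses, whose generators include $1,\dots,n$, such that*
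$$\{(p_1,\dots,p_n)\mid(p,\alpha)\text{ is feasible}\}=2\cdot\mathbf 1+\kappa Z.\tag{3.1}$$
*The instance is strictly feasible if the system is. If the system and $R$ are rational, then $\kappa$ and the instance are rational and can be computed from them in polynomial time.*

*Proof.* **Step 1: constraints that lines can impose.** Let $T$ consist of the generator buses, two wind buses, a bus with load $d:=2|\mathcal G|+2$, and a bus $o$ with no injection. We claim that any finite family of constraints
$$(A(P^+)+b^+,\ A(P^-)+b^-)\in H_c\tag{3.2}$$
can be imposed by lines, where each $A$ is a nonzero linear function, $b^\pm\in\Re$ and $c\ge0$.

For one such constraint, write $b^\pm=b\pm m$. Choose $F$ larger than $c+|A(P)+b^\pm|$ for both signs and all $P\in[0,4]^{\mathcal G}$, and consider
$$f:=F-A(p-\alpha S)-b-mS+cD.$$
This is a linear function of the injections on $T$, because constants are multiples of the injection $-d$. Since $q_o=0$, we may choose the coefficient at $o$ so that the coefficients sum to zero.

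Apply Lemma 3.1 to all these functions at once. Each $f$, multiplied by a positive number, becomes a line flow. Give that line the same multiple of $F$ as its limit. We have $F-f^\pm=A(P^\pm)+b^\pm$, so the first condition in (2.1) is (3.2). The second holds strictly under (2.2), by the choice of $F$.

Give every other line the limit $2d+3$. A unit transfer between two buses causes a flow of at most one on any line. Therefore (1.1) and (2.2) imply $|\mathbb E[f_e]|\le2d$ and $\eta\,\mathrm{sd}(f_e)\le1+\sqrt2$, and these limits hold strictly. This proves the claim.

Taking $c=0$ and $b^-$ large in (3.2) imposes a single nonconstant affine inequality on $P^+$. In the same way, we can impose one on $P^-$.

**Step 2: the generators.** Let $J$ consist of generators $1,\dots,n$ and one generator $h$ for each hyperbolic constraint. We shall attach coordinates $u_j^\pm$ to each $j\in J$. Put $z_j:=(u_j^++u_j^-)/2$ for $j=1,\dots,n$. Keep the linear constraints on $z$, and replace each constraint $(a(z),b(z))\in H$ by
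$$(u_h^+,u_h^-)\in H,\qquad u_h^+\le a(z),\qquad u_h^-\le b(z).\tag{3.3}$$
Since $H+\Re^2_+=H$, the set of attainable $z$ is still $Z$.

Each linear inequality now present can be written as $L(u_J^+)\le L'(u_J^-)$ with $L,L'$ affine. For each of them, add a *relay* generator $g$, and replace the inequality by
$$L(u_J^+)\le u_g^+,\qquad u_g^+\le u_g^-,\qquad u_g^-\le L'(u_J^-).\tag{3.4}$$
Add one last generator $*$. Let $\bar\alpha:=1/(|J|+1)$, and define the coordinates by
$$P_j^\pm=2\mp\bar\alpha+\kappa u_j^\pm\quad(j\in J),\qquad P_g^\pm=2+\kappa u_g^\pm\quad(g\text{ a relay}).$$
Then $p_j=2+\kappa z_j$ for $j\le n$. The two equations in (1.1) are equivalent to
$$P_*^\pm=2\mp\bar\alpha-\kappa\sum_{g\ne*}u_g^\pm.$$

The first constraint in (3.3) and the two outer inequalities in (3.4) can be imposed by Step 1. The middle inequality in (3.4) is the constraint $\alpha_g\ge0$. Hence every feasible $(p,\alpha)$ gives $z\in Z$.

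**Step 3: lifting a solution.** Let $z\in Z$. Take $u_j^\pm=z_j$ for $j\le n$ and $(u_h^+,u_h^-)=(a(z),b(z))$. Take any relay coordinates satisfying (3.4). All these coordinates are bounded in absolute value by a number $U\ge1$ that is computed from $R$ and the coefficients and does not depend on $\kappa$.

Set $\kappa:=\bar\alpha/(2|\mathcal G|U)$. Each $P_g^\pm$ then differs by at most $\bar\alpha/2$ from its value at $u=0$. Thus (2.2) holds, and it holds strictly except possibly for the middle inequalities at the relays. This proves (3.1).

If $z$ is strictly feasible, decrease the $u_h^\pm$ slightly and choose the relay coordinates so that (3.4) is strict. The resulting point is strictly feasible.

There are $O(n+r)$ generators and $O(n+r)$ constraints (3.2), which gives the number of buses. For rational input, every number above has polynomial bit length and is computable in polynomial time. □

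## 4 Hyperbolic Representation of Convex Quadratic Constraints

For $x,x'>0$, put
$$\Delta(x,x'):=\frac x{x'}+\frac{x'}x-2=\frac{(x-x')^2}{xx'}.$$
The next lemma adapts the passage from factorizations to lifts in [18, 10] to hyperbolic systems.

**Lemma 4.1.** *Let $\Gamma$ be a compact interval or a circle, and let $\gamma:\Gamma\to\Re^2$ be continuous. Let $x_1,\dots,x_m$ be continuous, positive and nonconstant on $\Gamma$. Put*
$$\hat\gamma:=(\gamma,x_1,1/x_1,\dots,x_m,1/x_m).$$
*Let $Z$ be the set of points $(u,a_1,b_1,\dots,a_m,b_m)$ in the affine hull of $\hat\gamma(\Gamma)$ such that $(a_i,b_i)\in H$ for all $i$.*

(i) *Every $u\in\operatorname{co}\gamma(\Gamma)$ lifts to a point of $\operatorname{co}\hat\gamma(\Gamma)\subseteq Z$. If $u$ is an interior point, the lift can be chosen with all $(a_i,b_i)\in\operatorname{int}H$.*

(ii) *Let $\ell$ be affine. Suppose that, for some $t\in\Gamma$ and $\lambda_i\ge0$, we have $\ell(\gamma(s))=\sum_i\lambda_i\Delta(x_i(s),x_i(t))$ for all $s\in\Gamma$. Then $\ell(u)\ge0$ on $Z$.*

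*Proof.* The first assertion of (i) follows from the convexity of $Z$. Linear maps commute with relative interiors of convex sets [13, Theorem 6.6]. So an interior point $u$ lifts to a relative interior point of $\operatorname{co}\hat\gamma(\Gamma)$. The pair $(a_i,b_i)$ of that point is interior to the convex hull of a nondegenerate arc of the hyperbola, and hence to $H$.

For (ii), the affine identity
$$\ell(u)=\sum_i\lambda_i\Big(\frac{a_i}{x_i(t)}+b_ix_i(t)-2\Big)$$
holds on $\hat\gamma(\Gamma)$, and therefore on its affine hull. On $Z$, each bracket is at least $2\sqrt{a_ib_i}-2\ge0$. □

We now treat the disk. Identify $\Re^2$ with $\mathbb C$, let $\omega:=e^{\mathrm i\pi/3}$, and read indices modulo 6. For $0<\rho<1$, define
$$Q_j(\zeta):=(1-\rho\omega^j/\zeta)(1-\rho\omega^{-j}\zeta).$$
On the unit circle, $Q_j(\zeta)=1+\rho^2-2\rho\operatorname{Re}(\omega^{-j}\zeta)>0$. Let $e_0,\dots,e_5$ be the unit vectors of $\Re^6$, and let $\mathcal A$ consist of the following twenty vectors:

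- the six vectors $e_j$;
- the six cyclic shifts of $a^*:=e_{-1}+e_0+e_1-e_2-e_{-2}$;
- the six vectors $e_j-e_{j+1}$;
- the two vectors $e_1+e_2-e_0$ and $e_{-1}+e_{-2}-e_0$.

For $a\in\mathcal A$, put $x_a:=\prod_jQ_j^{a_j}$. This function is positive and nonconstant on the unit circle.

**Theorem 4.2.** *For all sufficiently small $\rho>0$ and every $\tau$ on the unit circle, there are numbers $\lambda_a(\tau)>0$ such that*
$$1-\operatorname{Re}(\bar\tau\zeta)=\sum_{a\in\mathcal A}\lambda_a(\tau)\,\Delta(x_a(\zeta),x_a(\tau))\qquad\text{for all }|\zeta|=1.\tag{4.1}$$
*Consequently, the unit disk is a shadow of a set defined by twenty hyperbolic constraints.*

*Proof.* Regard $T_a(\zeta):=\Delta(x_a(\zeta),x_a(\tau))$ as a rational function of $\zeta\in\mathbb C$. Its poles lie among $0$, $\infty$, the points $\rho\omega^j$ and the points $\omega^j/\rho$. They are simple, because $|a_j|\le1$ and $|\sum_ja_j|\le1$. We shall cancel all poles other than $0$ and $\infty$.

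If $a_j\ne0$, the residue of $T_a$ at $\rho\omega^j$, divided by $\rho\omega^j$, equals
$$r_j(a)\,x_a(\tau)^{a_j}\prod_k(1-\rho^2\omega^{j-k})^{-a_ja_k},\qquad r_j(a):=\prod_{k\ne j}(1-\omega^{k-j})^{-a_ja_k}.$$
If $a_j=0$, the residue is zero, and we put $r_j(a):=0$. As $\rho\to0$, the vector of these six normalized residues tends to $r(a)\in\mathbb C^6$, uniformly in $\tau$.

We claim that the convex cone $\mathcal C$ generated by the twenty vectors $r(a)$ is all of $\mathbb C^6$. Using $1-\omega^{\pm1}=\omega^{\mp1}$, $1-\omega^{\pm2}=\sqrt3\,e^{\mp\mathrm i\pi/6}$ and $1-\omega^3=2$, we verify this in three steps.

(I) We have $r(e_j)=e_j$. Moreover,
$$r_0(a^*)=3,\qquad r_{\pm1}(a^*)=-1\mp\frac{\mathrm i}{\sqrt3},\qquad r_{\pm2}(a^*)=-1\pm\mathrm i\sqrt3,\qquad r_3(a^*)=0.$$
These entries sum to $-1$. A cyclic shift of $a$ shifts $r(a)$ in the same way, so the six shifts of $r(a^*)$ sum to $-\mathbf 1$. Hence $\Re^6\subseteq\mathcal C$.

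(II) The imaginary part of $r(e_j-e_{j+1})$ is $\frac{\sqrt3}2(e_{j+1}-e_j)$. The nonnegative combinations of these six imaginary parts are all the real vectors with sum zero. Together with (I), this shows that $\mathcal C$ contains the real hyperplane $\{r\in\mathbb C^6\mid\operatorname{Im}\sum_jr_j=0\}$.

(III) The nonzero entries of $r(e_1+e_2-e_0)$ are $-\mathrm i\sqrt3$, $\omega^2$ and $1+\omega^{-1}$, with sum $1-\mathrm i\sqrt3$. For $e_{-1}+e_{-2}-e_0$, the sum is $1+\mathrm i\sqrt3$. Thus $\mathcal C$ contains vectors on both sides of the hyperplane, which proves the claim.

A finite family generates the whole space as a convex cone if and only if the origin is interior to its convex hull. This property survives small perturbations, and it yields a vanishing combination with all coefficients positive. Hence, for small $\rho$ and every $\tau$, there are $\lambda_a>0$ such that $G:=\sum_a\lambda_aT_a$ has no pole at any $\rho\omega^j$.

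Since $G$ is real on the unit circle, we have $G(1/\bar\zeta)=\overline{G(\zeta)}$. So $G$ has no pole at any $\omega^j/\rho$ either, and $G(\zeta)=c_0+c_1\zeta+\bar c_1/\zeta$ with $c_0$ real. On the circle, $G$ is therefore the restriction of a real affine function. It is nonnegative there, vanishes at $\tau$, and is not identically zero. It follows that $G$ is a positive multiple of $1-\operatorname{Re}(\bar\tau\zeta)$, which gives (4.1).

The last assertion follows from Lemma 4.1, since the disk is the intersection of the half-planes $\operatorname{Re}(\bar\tau\zeta)\le1$. □

From now on, fix a rational $\rho$ for which Theorem 4.2 holds. Let $\Pi:=\{(X,Y)\mid X^2\le Y\le1\}$.

**Lemma 4.3.** *There is a rational hyperbolic system in variables $(X,Y,v)$ whose solution set is compact and projects onto $\Pi$. Every interior point of $\Pi$ lifts to a strictly feasible point.*

*Proof.* Let $c:=1+2\sqrt3\,\mathrm i$. For real $s$, put
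$$R_1(s):=|s-c|^2=(s-1)^2+12,\qquad R_2(s):=|s+c|^2=(s+1)^2+12,$$
$$\zeta_1(s):=\frac{s-c}{s-\bar c},\qquad\zeta_2(s):=\frac{s+c}{s+\bar c},\qquad\zeta_3(s):=\frac{s^2-c^2}{s^2-\bar c^2}.$$
Each $\zeta_i$ is nonconstant and takes values on the unit circle. For fixed real $t$, consider the five functions of $s$
$$\Delta(R_i(s),R_i(t))\quad(i=1,2),\qquad1-\operatorname{Re}\big(\overline{\zeta_i(t)}\zeta_i(s)\big)=\tfrac12|\zeta_i(s)-\zeta_i(t)|^2\quad(i=1,2,3).\tag{4.2}$$
Up to positive factors depending only on $t$, they equal $(s-t)^2/(R_1(s)R_2(s))$ times
$$(s+t-2)^2R_2(s),\qquad(s+t+2)^2R_1(s),\qquad R_2(s),\qquad R_1(s),\qquad(s+t)^2,\tag{4.3}$$
respectively.

At $t=0$, the span of (4.3) contains $s^4+9s^2+52$, $s^3+22s$, $s^2+13$, $s$ and $s^2$. So (4.3) is a basis of the polynomials of degree at most four. In this basis,
$$R_1R_2=\tfrac12(s-2)^2R_2+\tfrac12(s+2)^2R_1+\tfrac92R_2+\tfrac92R_1+4s^2.$$
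By continuity, there is a rational $t_0>0$ such that $R_1R_2$ is a positive combination of (4.3) whenever $|t|\le t_0$. For these $t$, the function $(s-t)^2$ is a positive combination of (4.2).

Expand the last three functions in (4.2) by (4.1), and rescale $s$ and $t$ by $t_0$. We obtain
$$s^2-2ts+t^2=\sum_{i=1}^{62}\lambda_i(t)\,\Delta(x_i(s),x_i(t)),\qquad s,t\in[-1,1],\tag{4.4}$$
with $\lambda_i(t)>0$. Here the $x_i$ are the positive nonconstant functions $R_j(t_0s)$ and $x_a(\zeta_j(t_0s))$. They take rational values at rational $s$, because $c$ and $\omega$ belong to $\mathbb Q(\sqrt{-3})$, whose elements have rational real parts.

Apply Lemma 4.1 with $\gamma(s)=(s,s^2)$ on $[-1,1]$. The affine hull of the lifted curve is spanned by rational points and projects onto $\Re^2$. It therefore has a rational affine parametrization by variables $(X,Y,v)$. Add the constraint $Y\le1$, together with rational upper and lower bounds on $v$ that hold strictly on the lifted curve.

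By Lemma 4.1(i), every point of $\Pi$ lifts to a solution, and interior points lift to strictly feasible ones. Conversely, (4.4) and Lemma 4.1(ii) show that every solution satisfies $Y\ge2tX-t^2$ for $|t|\le1$. The choices $t=\pm1$ give $|X|\le1$, and then $t=X$ gives $Y\ge X^2$. □

We fix this system once and for all. Its size and its coefficients are absolute constants.

**Theorem 4.4.** *Let $Z\subseteq[-R,R]^n$ be the solution set of $r$ convex quadratic inequalities, and let $\varrho$ be the sum of the ranks of their Hessians. There are $\kappa>0$ and a standard instance with $O(n+r+\varrho)$ buses for which* (3.1) *holds. The instance is strictly feasible if the quadratic system is. If the system and $R$ are rational, then $\kappa$ and the instance are rational and can be computed from them in polynomial time.*

*Proof.* By symmetric Gaussian elimination, write each inequality as
$$\sum_k\delta_k\ell_k(z)^2+\ell_0(z)\le0,$$
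where $\delta_k>0$, the $\ell_k$ are affine, and the number of squares is the rank of the Hessian. Rescale so that $|\ell_k|<1$ on $[-R,R]^n$ for $k\ge1$. For rational data, this is done over $\mathbb Q$ in polynomial time. Replace the inequality by
$$(\ell_k(z),Y_k)\in\Pi\quad(k\ge1),\qquad\sum_k\delta_kY_k+\ell_0(z)\le0.$$
The set of attainable $z$ is still $Z$. If $z$ is strictly feasible, choosing $Y_k$ slightly above $\ell_k(z)^2$ gives interior points of $\Pi$ and keeps the last inequality strict.

Now substitute the system of Lemma 4.3 for each copy of $\Pi$. The result is a hyperbolic system with $O(n+r+\varrho)$ variables and constraints, and with a known bounding box. Theorem 3.2 completes the proof. □

By (3.1), a linear objective on $Z$ corresponds to linear generation costs. These may be taken positive, because total generation is fixed and a common constant can be added to all marginal costs.

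## 5 Limits of Representability

In this section we separate the classes by two planar sets:
$$C_1:=\{(X,Y)\in H\mid X+Y\le\tfrac52\},\qquad C_2:=\{(X,Y)\mid X\ge0,\ X^3\le Y\le1\}.$$
A *Nash function* on an open interval is a real analytic function that is algebraic over the polynomials. We use two standard facts (see [5]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is Nash outside a finite set.

**Lemma 5.1.** *Let $\varphi$ be a rational function without poles on an open interval $I_0$. Suppose that $C\subseteq\Re^2$ contains the graph of $\varphi$ over $I_0$ and lies above the tangent line at each point of this graph. Put*
$$D_\varphi(s,t):=\varphi(s)-\varphi(t)-\varphi'(t)(s-t).$$
*If $C$ is a shadow of the solution set of a convex quadratic system, then there are an open interval $I\subseteq I_0$, finitely many Nash functions $x_i$ on $I$, and positive functions $\lambda_i$ on $I$ such that*
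$$D_\varphi(s,t)=\sum_i\lambda_i(t)\,(x_i(s)-x_i(t))^2,\qquad s,t\in I.\tag{5.1}$$
*If $C$ is a shadow of the solution set of a hyperbolic system, the same holds with positive $x_i$ and with*
$$D_\varphi(s,t)=\sum_i\lambda_i(t)\,\Delta(x_i(s),x_i(t)),\qquad s,t\in I.\tag{5.2}$$

*Proof.* Write $C=\pi(Z)$, where $\pi$ is affine and $Z=\{z\mid g_j(z)\le0\text{ for all }j\}$. For a hyperbolic constraint, use $g_j=((a-b)^2+4)^{1/2}-a-b$. All $g_j$ are then convex, analytic and semialgebraic.

Restrict to the affine hull of $Z$. A function $g_j$ that vanishes on $Z$ now vanishes identically, and we discard it. Each remaining $g_j$ is negative somewhere on $Z$, so averaging gives a Slater point.

For $t\in I_0$, let $\ell_t(X,Y):=Y-\varphi(t)-\varphi'(t)(X-t)$. Any $z(t)\in Z$ with $\pi(z(t))=(t,\varphi(t))$ minimizes $\ell_t\circ\pi$ on $Z$, with value zero. It therefore has KKT multipliers $\nu_j(t)\ge0$. Choose $z(t)$ and $\nu(t)$ semialgebraically. On some open subinterval $I$, the function $z$ is Nash and the set $\mathcal J:=\{j\mid\nu_j(t)>0\}$ is constant. For $s,t\in I$, the KKT conditions give $g_j(z(s))=0$ for $j\in\mathcal J$, and
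$$D_\varphi(s,t)=\ell_t(\pi(z(s)))=\sum_{j\in\mathcal J}\nu_j(t)\,\nabla g_j(z(t))^T(z(t)-z(s)).$$

Consider the inner product in the $j$-th term. If $g_j$ is affine, it is zero. If $g_j$ is $\|A_jz\|^2$ plus an affine function, it equals $\|A_jz(s)-A_jz(t)\|^2$. For a hyperbolic constraint, put $x(s):=a(z(s))>0$, so that $b(z(s))=1/x(s)$. The inner product then equals
$$\frac{2\,\Delta(x(s),x(t))}{x(t)+1/x(t)}.$$
This proves (5.1) and (5.2). □

**Theorem 5.2.** *The set $C_1$ is not a shadow of the solution set of any convex quadratic system. The set $C_2$ is not a shadow of the solution set of any hyperbolic system. In both statements, the solution sets may be unbounded.*

*Proof.* Suppose otherwise. For $C_1$, take $\varphi(s)=1/s$ on $(\frac12,2)$. Then (5.1) holds with $D_\varphi(s,t)=(s-t)^2/(st^2)$. For $C_2$, take $\varphi(s)=s^3$ on $(0,1)$. Then (5.2) holds with $D_\varphi(s,t)=(s-t)^2(s+2t)$. We continue these identities in the variable $s$ beyond $I$.

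The Nash arc $\{(s,x(s))\mid s\in I\}$ lies on an irreducible real algebraic curve. Let $\mathcal X$ be the smooth projective model of this curve. Its real points form a disjoint union of circles, on which the coordinates $s$ and $x_i$ are continuous maps into $\Re\cup\{\infty\}$. The two curves are isomorphic outside finite sets. After shrinking $I$, we may therefore assume the following:

$$\text{for each }t\in I,\text{ exactly one point }P_t\in\mathcal X\text{ has }(s,x)=(t,x(t)).\tag{5.3}$$

We may also assume that $P_t$ is real and depends continuously on $t$. For fixed $t\in I$, the identity (5.1) or (5.2) holds at infinitely many points of $\mathcal X$. Hence it is an identity of rational functions on $\mathcal X$.

Among the real points at which $s$ is finite, let $O$ be the connected component containing the points $P_t$. It is either a circle or an open arc at both ends of which $|s|\to\infty$. We claim that $s$ is bounded below on $O$, and that all terms on the right side of the identity are nonnegative on $O$ wherever they are finite.

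(I) In the case of $C_1$, the terms are positive multiples of squares. Thus $s>0$ at all but finitely many points of $O$, and $s\ge0$ on $O$ by continuity.

(II) In the case of $C_2$, fix $t\in I$. Let $O'\subseteq O$ be the nonempty open set on which all $x_i$ are finite and positive. If points of $O'$ converge in $O$, then the left side of (5.2) stays bounded along them. So all $x_i$ and $1/x_i$ stay bounded, and the limit belongs to $O'$. Hence $O'=O$, and (5.2) gives $s\ge-2t$ on $O$.

This proves the claim. In particular, if $O$ is an arc, then $s\to+\infty$ at both ends.

Take $t'<t<t''$ in $I$. If $O$ is an arc, there is a point with $s=t$ on each side of $P_{t'}$. If $O$ is a circle, there is one on each of the two arcs joining $P_{t'}$ to $P_{t''}$. In either case, there is a point $P\in O$ with $P\ne P_t$ and $s(P)=t$.

As we approach $P$, the left side of the identity for this $t$ tends to zero. Each of the nonnegative terms on the right must then tend to zero. This gives $x_i(P)=x_i(t)$ for all $i$, contrary to (5.3). □

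**Theorem 5.3.** *For every $w\ge2$,*
$$\mathrm{LIN}=\mathrm{OPF}_1\ \subsetneq\ \mathrm{QUAD}\ \subsetneq\ \mathrm{OPF}_2=\mathrm{OPF}_w=\mathrm{HYP}\ \subsetneq\ \mathrm{SOC}.$$

*Proof.* With one farm, a large load and loose limits, the feasible vectors $\alpha$ fill a simplex. Every polytope is a shadow of a simplex, so Lemma 2.3 gives $\mathrm{LIN}=\mathrm{OPF}_1$. The disk shows that the inclusion in QUAD is strict.

Lemma 2.3 and Theorem 3.2 give $\mathrm{OPF}_w\subseteq\mathrm{HYP}\subseteq\mathrm{OPF}_2$. For the inclusion $\mathrm{OPF}_2\subseteq\mathrm{OPF}_w$, replace one farm by $w-1$ independent farms with the same total mean and variance. Attach them to its bus by pendant lines with large limits. This leaves the feasible set unchanged.

Theorem 4.4 gives $\mathrm{QUAD}\subseteq\mathrm{OPF}_2$. By Theorem 5.2, the set $C_1\in\mathrm{HYP}$ shows that this inclusion is strict. Finally, $C_2$ is the projection of the compact set defined by the SOC constraints
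$$X^2\le U,\qquad U^2\le XY,\qquad X\ge0,\qquad0\le Y\le1.$$
Thus $C_2\in\mathrm{SOC}\setminus\mathrm{HYP}$, again by Theorem 5.2. □

## 6 Application in Error Bounds and Exact Dispatch

Put $v:=(p,\alpha)$, and write (1.1)–(1.3) as $Ev=b$ and $Gv+h\in\mathcal K$. Here $E$ has two linearly independent rows, and $\mathcal K$ is a product of cones $\mathcal K^1$ and $\mathcal K^{|\mathcal W|+1}$. Let $c(v)$ be the expected cost. For a perturbation $r$, let $\mathrm{Sol}(r)$ be the set of $(x,y,v,\nu)$ satisfying
$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\qquad\begin{pmatrix}\nabla c(v)-G^Tx-E^T\nu\\ y-Gv-h\\ Ev-b\end{pmatrix}+r=0.\tag{6.1}$$
For $r=0$, this is the KKT system of the OPF problem. It is an affine problem of the type studied in [15].

We say that (6.1) has a *local error bound of order* $\gamma>0$ at $\chi^*\in\mathrm{Sol}(0)$ if there is $M>0$ such that
$$\operatorname{dist}(\chi,\mathrm{Sol}(0))\le M\|r\|^\gamma$$
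for all small $r$ and all $\chi\in\mathrm{Sol}(r)$ near $\chi^*$. The error bound of [15, Definition 5.1] implies this property with $\gamma=1$. With one farm, it holds at every solution by [15, Theorem 5.4], whose proof needs only that the equations are affine and the cones polyhedral. With two farms, no positive order works for all networks.

**Theorem 6.1.** *For every $k\ge1$, there is a strictly feasible rational standard instance with $O(k)$ buses and linear costs that has the following property. At some solution, its KKT system has no local error bound of any order $\gamma>1/(2^k-1)$.*

*Proof.* We use the classical chain of squares (see, e.g., [17]):
$$z_j^2\le z_{j+1}\quad(j=1,\dots,k),\qquad z_{k+1}\le1.$$
Its solution set lies in $[-1,1]^{k+1}$, and $z=\frac12\mathbf 1$ is strictly feasible. Apply Theorem 4.4, and take the cost $p_{k+1}$.

For small $\varepsilon\ge0$, replace this cost by $p_{k+1}-\varepsilon p_1$. The change is a perturbation $r_\varepsilon$ in (6.1) with $\|r_\varepsilon\|=\varepsilon$. By (3.1), the perturbed problem reduces to minimizing $z_1^{2^k}-\varepsilon z_1$ on $[-1,1]$. So all its optimal solutions have
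$$p_1=2+\kappa\,(\varepsilon/2^k)^{1/(2^k-1)}.\tag{6.2}$$

Let $v^\circ$ be a strictly feasible point. By Slater's condition, there exists $\chi_\varepsilon=(x,y,v,\nu)\in\mathrm{Sol}(r_\varepsilon)$. The components $v$ and $y$ are bounded, because the feasible set is compact. Taking the inner product of the first equation in (6.1) with $v^\circ-v$ shows that $x^T(Gv^\circ+h)$ is bounded. Since $Gv^\circ+h\in\operatorname{int}\mathcal K$, the component $x$ is bounded, and then so is $\nu$.

Hence $\chi_\varepsilon$ converges to some $\chi^*\in\mathrm{Sol}(0)$ along a sequence $\varepsilon\downarrow0$. By convexity, KKT points are optimal, so (6.2) gives
$$\operatorname{dist}(\chi_\varepsilon,\mathrm{Sol}(0))\ge\kappa\,(\varepsilon/2^k)^{1/(2^k-1)}.$$
This excludes every order $\gamma>1/(2^k-1)$ at $\chi^*$. □

With one farm and linear costs, the OPF problem is a linear program. The next result gives an obstacle to solving the two-farm problem exactly. In the problem PosSLP [2], one is given a program $v_0=1,v_1,\dots,v_L$ in which each term is the sum, difference or product of two earlier terms. One must decide whether $v_L>0$. No polynomial-time algorithm for it is known.

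**Theorem 6.2.** *PosSLP reduces in polynomial time to the following problem: given a strictly feasible rational standard instance with rational linear costs, in which the optimal value of $p_1$ is unique, decide whether that value exceeds $2$.*

*Proof.* Following an idea of Tarasov and Vyalyi [16], we represent integers as differences of numbers computed by additions and squarings. For $k=0,\dots,L$, we construct a vector $m_k$ with entries $A_{ik},B_{ik}\in[0,1]$, $0\le i\le k$, such that
$$A_{ik}-B_{ik}=c_kv_i\quad\text{with a common }c_k>0.$$
Start from $m_0=(1,0)$.

Each of $v_0,\dots,v_{k+1}$ has the form $v_iv_j$ or $v_0(v_i\pm v_j)$ with $i,j\le k$. After multiplication by $c_k^2$, it is a quadratic form in $m_k$ with boundedly many terms and bounded coefficients. By the identity $2XY=(X+Y)^2-X^2-Y^2$, this form is a difference of two nonnegative combinations of squares of entries and of sums of two entries.

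Multiply all these combinations by one small positive rational constant, so that they are at most $\frac12$ on the unit cube. They then form a map $\Psi_k$, and we put $m_{k+1}:=\Psi_k(m_k)$. The components of $\Psi_k$ are convex quadratic forms that are nondecreasing on the nonnegative orthant. The maps $\Psi_k$ can be written down in polynomial time without computing the $m_k$.

Consider the convex quadratic system in the variables $t,y_1^\pm,\dots,y_L^\pm$ given by
$$|t|\le\tfrac12,\qquad\Psi_k(y_k^\pm)\le y_{k+1}^\pm\le\mathbf 1\quad(0\le k<L),$$
where $y_0^\pm:=(\frac12\pm t)m_0$. All coordinates of its solutions lie in $[-1,1]$. Taking $t=0$ and all other variables equal to $\frac34$ gives a strictly feasible point. For fixed $t$, the componentwise least solution has $y_L^\pm=(\frac12\pm t)^{2^L}m_L$.

Minimize the sum of the entries of $y_L^-$ in the positions of $A_{LL},A_{0L}$ and the entries of $y_L^+$ in the positions of $B_{LL},A_{0L}$. This amounts to minimizing
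$$(A_{LL}+A_{0L})(\tfrac12-t)^{2^L}+(B_{LL}+A_{0L})(\tfrac12+t)^{2^L}$$
over $|t|\le\frac12$. We may assume $L\ge1$. Since $A_{0L}\ge c_L>0$, this function is strictly convex. Its derivative at zero is a positive multiple of $-v_L$. Thus its unique minimizer is positive if and only if $v_L>0$.

Apply Theorem 4.4 with $t$ as the first variable. Then $p_1=2+\kappa t$, and the reduction is complete. □

## 7 Conclusions

We have identified the shadows of the Gaussian chance-constrained DC optimal power flow problem on arbitrary networks. The only change in expressive power occurs between one wind farm and two. From two farms on, the model represents every bounded convex quadratic system exactly, although it does not represent every bounded SOC system. For this model, the restriction on the cone dimensions in [15, Theorem 5.4] therefore cannot be relaxed from two to three. This remains so if one assumes strict feasibility and asks only for a Hölder error bound of a fixed order.

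Two questions remain open. Lemma 3.1 uses a complete graph with tailored susceptances, and we do not know whether Theorem 4.4 holds for planar networks of bounded degree. Also, Theorem 5.2 concerns exact affine representations. It does not decide whether general SOC feasibility reduces to the two-farm problem in polynomial time by some other means.
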